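# A Short Proof of the Minimax Rates for Mirror Wavelet Deconvolution

Claude

*Autonomous unpublished manuscript*

Abbreviated title: Mirror Wavelet Deconvolution

**Abstract**

A bounded variation signal of size $N$ is to be recovered from a noisy convolution whose transfer function has a zero of order $p\ge1$ at the highest frequency. When the ratio of the total variation to the noise level lies between $N^{1/2}$ and $N^{p+1/2}$, a theorem of Kalifa and Mallat gives the linear and non-linear minimax rates, and the risk of thresholding with sufficiently regular mirror wavelets. An elementary proof is given. One Cauchy–Schwarz argument yields both lower bounds, so that neither the near diagonalization of the noise covariance nor the minimax theory of orthosymmetric sets is needed. Two boundary cases of the original statement are corrected: the logarithm at the upper end of the range and, for $p=1$, the low frequency thresholds near the lower end. The argument extends to images whose rows and columns have bounded variation.

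AMS Classifications: Primary: 62C20, Secondary: 62G05, 42C40.

Keywords: Hyperbolic deconvolution, minimax risk, mirror wavelets, constrained risk inequality.

## 1. Introduction

We study the recovery of an $N$ periodic signal $\theta$ from the data

$$Y[n]=U\theta[n]+\nu[n]\quad\text{for }0\le n<N. \tag{1.1}$$

Here $N\ge4$ is a power of 2, the $\nu[n]$ are independent centered Gaussian variables of variance $\sigma^2$, and $U$ is a circular convolution. Signals and filters are real. The deconvolution is *hyperbolic of order $p$* if the transfer function of $U$ satisfies

$$|\widetilde u[k]|\sim(1-2|k|/N)^p\sim|\cos(\pi k/N)|^p\quad\text{for }|k|\le N/2. \tag{1.2}$$

With $\Delta\theta[n]=\theta[n]-\theta[n-1]$, the signal is known to belong to

$$\Theta_{tv}=\{\theta:\ \|\theta\|_{tv}=\|\Delta\theta\|_1\le C\}. \tag{1.3}$$

The maximum risk of an estimator over a set $\Theta$ is $\sup_{\theta\in\Theta}\mathsf E\|\hat\theta-\theta\|^2$. Its infimum is written $r_n(\Theta)$ over all estimators and $r_l(\Theta)$ over linear ones.

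Donoho [5] obtained minimax rates for homogeneous operators by thresholding wavelet coefficients. Operators such as (1.2), which arise in satellite imaging [13], call for a finer partition of the high frequencies. Kalifa and Mallat [12] introduced mirror wavelets for this purpose. Their main result, Theorem 3 of [12], evaluates $r_l(\Theta_{tv})$ and $r_n(\Theta_{tv})$ up to constants, and states that mirror wavelet thresholding attains the second rate.

Their proof is the only one we know. It first shows that the basis nearly diagonalizes the covariance of the deconvolved noise, by reduction to a preconditioning theorem for homogeneous operators on the line. A noise augmentation lemma then replaces this noise by an independent one, and $\Theta_{tv}$ is enclosed between orthosymmetric sets. The linear risk follows from the quadratic hull theory of Donoho, Liu and MacGibbon [9], and the non-linear lower bound from a Bayes risk estimate quoted from [7].

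All of these steps can be omitted. Section 2 gives upper and lower bounds which involve the action of $U$ on only one basis vector at a time. The lower bound covers linear and non-linear estimators together. Section 3 obtains the required norms from a bound on the differences and running sums of a discrete wavelet, after which the theorem reduces to summing geometric series. The complete proof consists of Section 2.1 and Appendices A–C. The only outside result it uses is the construction of orthonormal wavelet bases.

The theorem is proved over the whole parameter range of [12]. Section 3.2 describes two boundary cases where the original statement is false as written, and corrects them. Section 4, which is not needed for the main theorem, recovers the two-dimensional result of [12] with the same tools.

The notation $\alpha\lesssim\beta$ means that $\alpha\le A\beta$, where $A$ depends only on the order of the deconvolution, the wavelet and the constants in (1.2). We write $\alpha\sim\beta$ when also $\beta\lesssim\alpha$. Logarithms are natural.

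## 2. Estimation of a Block of Coefficients

### 2.1. *Soft Thresholding*

We begin with a form of the risk bound of Donoho and Johnstone [6]. As in Johnstone and Silverman [11], no independence is required.

Let $x_m=\mu_m+z_m$ be a block of $M$ coefficients, where $\sum_m|\mu_m|\le S$ and each $z_m$ is a centered Gaussian variable of variance $\tau^2$. Soft thresholding is the map $\rho_T(x)=x-c_T(x)$, where $c_T(x)$ is the point of $[-T,T]$ nearest to $x$. Its risk on the block is $R=\sum_m\mathsf E(\rho_T(x_m)-\mu_m)^2$. We have

$$|\rho_T(\mu+z)-\mu|=|\rho_T(z)+c_T(z)-c_T(\mu+z)|\le(|z|-T)_++\min(|\mu|,2T).$$

For $T=\lambda\tau$,

$$\mathsf E(|z_m|-T)_+^2=\frac{2\tau^2}{\sqrt{2\pi}}\int_0^\infty t^2e^{-(\lambda+t)^2/2}\,dt\le\tau^2e^{-\lambda^2/2}.$$

Squaring and summing gives

$$R\le2M\tau^2e^{-\lambda^2/2}+\min(4ST,\ 8MT^2). \tag{2.4}$$

If it is also known that $\max_m|\mu_m|\le s\le S$, the threshold rule of [12] is

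$$T=\begin{cases}T^*&\text{if }T^*\le s\\ \infty&\text{otherwise}\end{cases}\qquad\text{with }T^*=\tau\sqrt{\max(1,2\log M)}. \tag{2.5}$$

In the first case $Me^{-\lambda^2/2}\le1$ and $\tau^2\le(T^*)^2\le ST^*$, so (2.4) gives $R\le6ST^*$. In the second case $R=\sum_m\mu_m^2\le Ss$. In both cases

$$R\le6\,S\min(s,T^*). \tag{2.6}$$

### 2.2. *Linear and Non-Linear Lower Bounds*

Among $M$ orthogonal directions, a typical one carries only a fraction $1/M$ of the risk at a given signal. The estimator then cannot respond to a perturbation in that direction unless the perturbation is clearly visible in the data. The signal to noise ratio must reach the order of $\log M$ for a general estimator, and of $M$ for a linear one.

**PROPOSITION 1.** *Let $f_1,\dots,f_M$ be orthonormal vectors, $M\ge1$, all orthogonal to a signal $\theta_0$. For $a>0$ set $\theta_m=\theta_0+af_m$ and $d_m=a\|Uf_m\|/\sigma$. Let $\mathsf E_m$ be the expectation in (1.1) when $\theta=\theta_m$, and let $\hat\theta$ be an estimator. Suppose either that all $d_m^2\le\log(eM)$, or that $\hat\theta$ is affine and all $d_m^2\le M$. Then the coefficients $Z_m=\langle\hat\theta,f_m\rangle$ satisfy*

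$$\sum_{m=1}^M\mathsf E_0Z_m^2+\frac1M\sum_{m=1}^M\mathsf E_m(Z_m-a)^2\ge\frac{a^2}4. \tag{2.7}$$

*In particular, the maximum risk of $\hat\theta$ over $\{\theta_0,\dots,\theta_M\}$ is at least $a^2/8$.*

The proof is in Appendix A. For general estimators, it applies to each coordinate the constrained risk argument of Brown and Low [1], in the Cauchy–Schwarz form used by Duchi and Ruan [10]. Derumigny and Schmidt-Hieber [4] apply related inequalities to sparse Gaussian models. Lower bounds based on the norms of blurred wavelets are also familiar in other inverse problems [3].

No condition is placed on the angles between the vectors $Uf_m$. This is why the off-diagonal entries of the noise covariance never have to be estimated.

## 3. Deconvolution of One-Dimensional Signals

### 3.1. *Mirror Wavelet Basis*

We recall the standard facts that will be used [2; 14, Chapter 7]. Let $\psi$ and $\phi$ be the compactly supported orthonormal wavelet and scaling function associated with finite conjugate mirror filters $h$ and $g[n]=(-1)^{1-n}h[1-n]$. If $\psi$ has $q$ vanishing moments, the Fourier series $\widetilde h$ and $\widetilde g$ vanish to order at least $q$ at $\pi$ and at $0$ respectively. For $w=2,4,8,\dots$, the discrete wavelet on $\mathbb Z$ is

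$$\Psi_w[n]=w^{-1/2}\int\psi\Big(\frac{t+n}{w}\Big)\phi(t)\,dt, \tag{3.8}$$

and it satisfies

$$\widetilde\Psi_2=\widetilde g,\qquad\widetilde\Psi_w(\omega)=\widetilde h(\omega)\,\widetilde\Psi_{w/2}(2\omega)\quad\text{for }w\ge4. \tag{3.9}$$

Given $w\le N$, the periodized translates of a finitely supported sequence $b$ are

$$b_m[n]=\sum_{j\in\mathbb Z}b[n-wm+jN],\qquad 0\le m<N/w.$$

The vectors $\psi_{w,m}=(\Psi_w)_m$, for $2\le w\le N$, form an orthonormal basis of $\mathbb R^N$ together with the constant vector $\chi=N^{-1/2}$. When those with $w=2$ are removed, the others span the same space as the periodized even translates of $h$.

From now on a *scale* is a number $w\in\{4,8,\dots,N\}$, which is $2^{j-L}$ in the notation of [12]. The isometry $f\mapsto\overline f$, where $\overline f[n]=(-1)^{n-1}f[1-n]$, sends the even translates of $h$ to those of $g=\Psi_2$. The vectors $\chi$, $\overline\chi$, $\psi_{w,m}$ and $\overline\psi_{w,m}$, over all scales, are therefore an orthonormal basis. This is the *mirror wavelet basis*.

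By (1.2), the null space of $U$ is spanned by $\overline\chi$. Let $U^{-1}$ denote the pseudo-inverse, and let $X=U^{-1}Y$. For any basis vector $f\ne\overline\chi$, the coefficient $\langle X,f\rangle$ is Gaussian, with mean $\langle\theta,f\rangle$ and standard deviation $\sigma\|U^{-1}f\|$. This deviation is written $\sigma_w$ for $\psi_{w,m}$ and $\overline\sigma_w$ for $\overline\psi_{w,m}$, since it does not depend on $m$. For $\chi$ it is $\sigma_\chi=\sigma/|\widetilde u[0]|\sim\sigma$.

**PROPOSITION 2.** *Suppose that $\psi$ is $\mathbf C^q$ with $q$ vanishing moments, and that $1\le p\le q$. For all scales $w$ and all $\theta\in\Theta_{tv}$,*

$$\sum_m|\langle\theta,\psi_{w,m}\rangle|\lesssim Cw^{1/2},\qquad\sum_m|\langle\theta,\overline\psi_{w,m}\rangle|\lesssim Cw^{-1/2},\qquad|\langle\theta,\overline\chi\rangle|\le CN^{-1/2}, \tag{3.10}$$

$$\sigma_w\lesssim\sigma,\qquad\overline\sigma_w\lesssim\sigma w^p, \tag{3.11}$$

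$$\|\overline\psi_{w,m}\|_{tv}\lesssim w^{1/2},\qquad\|U\overline\psi_{w,m}\|\lesssim w^{-p}. \tag{3.12}$$

The proof is in Appendix B. It keeps two devices of [12]: the summation by parts, which goes back to Meyer [15], and the cancellation of the zero of $\widetilde u$ by that of $\widetilde h$.

### 3.2. *Thresholding and Minimax Risks*

The estimator of [12] soft thresholds the coefficients of $X$ in this basis. On the low frequency vectors $\psi_{w,m}$ and $\chi$, the thresholds are

$$T_w=\sigma_w\sqrt{2\log(N/2)},\qquad T_\chi=\sigma_\chi\sqrt{2\log(N/2)}. \tag{3.13}$$

On the mirror wavelets of scale $w$, it uses (2.5) with

$$M=N/w,\qquad\tau=\overline\sigma_w,\qquad s=\sup_{\theta\in\Theta_{tv}}|\langle\theta,\overline\psi_{w,m}\rangle|.$$

The coefficient of $\overline\chi$ is estimated by 0. We write $r_t(\Theta_{tv})$ for the maximum risk of this estimator.

Set $\eta=C^2/\sigma^2$ and $\Lambda=1+\log(N^{2p+1}/\eta)$. The *critical scales* $V$ and $W$ are the scales nearest respectively to

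$$V_0=(\eta/N)^{1/(2p)}\qquad\text{and}\qquad W_0=(\eta/\Lambda)^{1/(2p+1)}. \tag{3.14}$$

**THEOREM 1.** *Let $\psi$ be a compactly supported $\mathbf C^q$ wavelet with $q$ vanishing moments, and let $U$ satisfy (1.2) with $1\le p\le q$. If $N^{1/2}\le C/\sigma\le N^{p+1/2}$, then*

$$r_l(\Theta_{tv})\sim C^2\Big(\frac{\sigma^2N}{C^2}\Big)^{1/(2p)}\qquad\text{and}\qquad r_n(\Theta_{tv})\sim C^2\Big(\frac{\sigma^2\Lambda}{C^2}\Big)^{1/(2p+1)}. \tag{3.15}$$

*If moreover $p>1$ or $C^2/\sigma^2\ge N\log N$, then*

$$r_t(\Theta_{tv})\sim r_n(\Theta_{tv}). \tag{3.16}$$

*In the remaining case, where $p=1$ and $C^2/\sigma^2<N\log N$, (3.16) holds once $T_w$ is replaced by $0$ for $w\ge W$.*

The proof is in Appendix C. The hypotheses are slightly weaker than those of [12], where $\psi$ is $\mathbf C^{q+1}$ and $p<q$. The conclusion differs in two places, and a change is necessary in each.

First, [12] has $\log_2(\sigma N^{p+1/2}/C)$ in place of $\Lambda$. The two are equivalent when $C/\sigma\le N^{p+1/2}/2$. At the upper endpoint the former vanishes, whereas the risk does not.

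Second, [12] asserts (3.16) with the thresholds (3.13) in the remaining case as well. Appendix D shows that in this case these thresholds give

$$r_t(\Theta_{tv})\gtrsim\Big(\frac{\sigma^2N\log N}{C^2}\Big)^{1/3}r_n(\Theta_{tv}). \tag{3.17}$$

The factor is unbounded, for example when $C^2=N\sigma^2$. The loss comes from shrinking the coarse low frequency coefficients. Theorem 1 removes it by leaving them unthresholded, a standard device [8].

## 4. Deconvolution of Images

Consider now $N\times N$ images and $U=U_1\otimes U_2$, where $U_i$ is hyperbolic of order $p_i$. Let $\Theta_{dv}$ be the set of images whose rows and columns all belong to $\Theta_{tv}$.

Define the scaling vectors $\phi_{w,m}$ by replacing $\psi$ with $\phi$ in (3.8). The recursion (3.9) then holds for $w\ge2$, starting from a Dirac at $w=1$. With the convention $\overline\psi_{2,m}=\phi_{2,m}$, the separable basis and the estimator of [12] have three parts.

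- The low frequency part consists of $\chi\otimes\chi$ and, at each scale $w$, the three blocks of products $\phi_{w,m_1}\otimes\psi_{w,m_2}$, $\psi_{w,m_1}\otimes\phi_{w,m_2}$ and $\psi_{w,m_1}\otimes\psi_{w,m_2}$. Each threshold is $\sqrt{2\log(N^2/4)}$ times the standard deviation of the coefficient.
- The mirror part consists of the blocks $\{\overline\psi_{w_1,m_1}\otimes\overline\psi_{w_2,m_2}\}_{m_1,m_2}$, for dyadic $2\le w_1,w_2\le N$ with $(w_1,w_2)\ne(2,2)$. Each is thresholded by (2.5), where $s$ is the largest coefficient amplitude over $\Theta_{dv}$.
- The products with a factor $\overline\chi$ span the null space of $U$. Their coefficients are estimated by 0.

**THEOREM 2.** *Let $\psi$ be as in Theorem 1, with $1\le p_1,p_2\le q$, and set $P=p_1+p_2$. If $N^{1/2}\le C/\sigma\le N^P$, then*

$$r_l(\Theta_{dv})\sim NC^2\Big(\frac{\sigma^2N}{C^2}\Big)^{1/(2P-1)}$$

*and*

$$r_t(\Theta_{dv})\sim r_n(\Theta_{dv})\sim NC^2\Big(\frac{\sigma^2}{C^2}\Big(1+\log\frac{\sigma^2N^{2P}}{C^2}\Big)\Big)^{1/(2P)}.$$

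This is Theorem 5 of [12], with the same correction of the logarithm. No threshold needs to be changed. The proof is in Appendix E.

## A. Proof of Proposition 1

We may assume that the left side of (2.7) is finite. We claim that

$$(\mathsf E_mZ_m)^2\le eM\,\mathsf E_0Z_m^2. \tag{A.18}$$

Under $\theta_0$, the likelihood ratio of $\theta_m$ to $\theta_0$ is $\exp(d_m\xi-d_m^2/2)$, where $\xi$ is a standard Gaussian variable. Its second moment is $e^{d_m^2}$. If $d_m^2\le\log(eM)$, then (A.18) follows from the Cauchy–Schwarz inequality.

If $\hat\theta$ is affine, write $Z_m=b+\langle y,Y-U\theta_0\rangle$. Then

$$(\mathsf E_mZ_m)^2\le(|b|+\sigma\|y\|d_m)^2\le(1+d_m^2)(b^2+\sigma^2\|y\|^2)=(1+d_m^2)\,\mathsf E_0Z_m^2,$$

which gives (A.18) when $d_m^2\le M$.

Since $a=\mathsf E_mZ_m+\mathsf E_m(a-Z_m)$, we obtain

$$a^2\le\Big(\sqrt{eM\,\mathsf E_0Z_m^2}+\sqrt{\mathsf E_m(Z_m-a)^2}\Big)^2\le(e+1)\Big(M\,\mathsf E_0Z_m^2+\mathsf E_m(Z_m-a)^2\Big).$$

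Averaging over $m$ proves (2.7). By Bessel's inequality, each of the two terms on its left side is at most the maximum risk. ∎

## B. Proof of Proposition 2

Fix a scale $w$. Call a sequence $b$ on $\mathbb Z$ a *bump of height $H$* if it is supported in an interval of length $O(w)$ and $\|b\|_\infty\lesssim H$. Only $O(1)$ translates of $b$ by multiples of $w$ meet any given point. Hence

$$\max_n\sum_m|b_m[n]|\lesssim H,\qquad\|b_m\|_1\lesssim wH,\qquad\|b_m\|^2\lesssim wH^2. \tag{B.19}$$

Let $\Delta^{-1}b[n]=\sum_{j\le n}b[j]$. The basic estimate is that

$$\Delta^l\Psi_w\ \text{ is a bump of height }\ w^{-l-1/2}\quad\text{for }-q\le l\le q. \tag{B.20}$$

For $l\ge0$, this follows from (3.8) and the mean value theorem. For $l<0$, note that by (3.9) $\widetilde\Psi_w$ vanishes to order at least $q$ at 0. Each of the first $q$ running sums is thus applied to a sequence whose total is zero. It preserves the supporting interval and multiplies the height by $O(w)$.

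We also need that

$$\Delta^{-1}\overline\Psi_w\ \text{ is a bump of height }\ w^{-1/2}. \tag{B.21}$$

Indeed, the total of $\overline\Psi_w$ is $\widetilde\Psi_w(\pi)=0$, by (3.9). Grouping consecutive terms in pairs bounds each running sum by $\|\Delta\Psi_w\|_1\lesssim w^{-1/2}$. Note that the $\overline\psi_{w,m}$ are the periodized translates of $\overline\Psi_w$, in another order.

*Coefficients.* If $\Delta^{-1}b$ is a bump of height $H$, then summation by parts and (B.19) give

$$\sum_m|\langle\theta,b_m\rangle|\le\|\Delta\theta\|_1\,\max_n\sum_m|(\Delta^{-1}b)_m[n]|\lesssim CH.$$

With (B.20) and (B.21), this proves the first two bounds of (3.10). The third follows by pairing consecutive samples. Also $\|\overline\psi_{w,m}\|_{tv}\le2\|\psi_{w,m}\|_1\lesssim w^{1/2}$, which is the first bound of (3.12).

*Mirror wavelets under $U$ and $U^{-1}$.* The transfer function of $\Delta$ has modulus $x_k=2|\sin(\pi k/N)|$, and (1.2) says that $|\widetilde u[k+N/2]|\sim x_k^p$. The map $f\mapsto\overline f$ shifts the modulus of the discrete Fourier transform by $N/2$. Since $t^{\pm2p}\le1+t^{\pm2q}$ for $t>0$, we get for either sign

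$$
\begin{aligned}
w^{\pm2p}\|U^{\pm1}\overline\psi_{w,m}\|^2&\sim\frac1N\sum_{k=1}^{N-1}(wx_k)^{\pm2p}\,|\widetilde\psi_{w,m}[k]|^2\\
&\le1+w^{\pm2q}\|(\Delta^{\pm q}\Psi_w)_m\|^2\lesssim1,
\end{aligned}
$$

by (B.19) and (B.20). This proves the second bounds of (3.11) and (3.12).

*Low frequency noise.* We have $|\widetilde h(2\pi k/N)|\lesssim|\widetilde u[k]|$ because $q\ge p$. By (3.9) and Parseval's formula in dimension $N/2$,

$$\|U^{-1}\psi_{w,m}\|^2\lesssim\frac1N\sum_{k=0}^{N-1}|\widetilde\Psi_{w/2}(4\pi k/N)|^2=1.$$

This proves the first bound of (3.11). ∎

## C. Proof of Theorem 1

The hypothesis is $N\le\eta\le N^{2p+1}$. It gives $1\le\Lambda\le1+2p\log N\lesssim\eta$, so $1\lesssim V_0,W_0\le N$. Hence $V\sim V_0$ and $W\sim W_0$. Moreover $(2p+1)\log(N/W_0)=\Lambda-1+\log\Lambda$, so $\log(eN/W)\sim\Lambda$. Therefore

$$\eta\,V^{-2p-1}\sim N/V\qquad\text{and}\qquad\eta\,W^{-2p-1}\sim\log(eN/W). \tag{C.22}$$

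The two rates in (3.15) are equivalent to $C^2/V$ and $C^2/W$.

*Lower bounds.* As in the non-linear bound of [12], the test signals are single mirror wavelets. Apply Proposition 1 to the $M=N/w$ mirror wavelets of scale $w$, with $\theta_0=0$ and $a=\kappa Cw^{-1/2}$. By (3.12),

$$\|\theta_m\|_{tv}\lesssim\kappa C\qquad\text{and}\qquad d_m^2\lesssim\kappa^2\eta\,w^{-2p-1}.$$

Take a small enough constant $\kappa>0$. Then all the $\theta_m$ lie in $\Theta_{tv}$. By (C.22), $d_m^2\le M$ if $w=V$, and $d_m^2\le\log(eM)$ if $w=W$. Hence $r_l(\Theta_{tv})\gtrsim C^2/V$ and $r_n(\Theta_{tv})\gtrsim C^2/W$.

*Linear upper bound.* Keep the low frequency coefficients of $X$ and its mirror coefficients at scales $w<V$, and set the others to zero. By (3.10), (3.11) and (C.22), the risk is at most a constant times

$$N\sigma^2+\sum_{w<V}\frac Nw\,\sigma^2w^{2p}+\sum_{w\ge V}\frac{C^2}w+\frac{C^2}N\lesssim N\sigma^2V^{2p-1}+\frac{C^2}V\sim\frac{C^2}V.$$

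Since $r_n\le r_t$, it remains to show that the thresholding risk is $O(C^2/W)$.

*Mirror coefficients.* The vector $\overline\chi$ contributes at most $C^2/N\le C^2/W$. At scale $w$, (3.10) allows us to use (2.6) with $s\le S\sim Cw^{-1/2}$. By (3.11), the risk of this block is at most a constant times

$$\min\Big(\frac{C^2}w,\ \sigma C\,w^{p-1/2}\sqrt{\log(eN/w)}\Big).$$

The first entry sums to $O(C^2/W)$ over $w\ge W$. For $w=2^{-i}W$ with $i\ge1$, we have $\log(eN/w)\le(1+i)\log(eN/W)$. By (C.22), the second entry is then $\lesssim2^{-i/2}\sqrt{1+i}\;C^2/W$, which also sums to $O(C^2/W)$.

*Low frequency coefficients.* By (2.4), the vector $\chi$ contributes $O(\sigma^2\log N)$. By (2.4), (3.10) and (3.11), the scale $w$ contributes at most a constant times

$$\frac{\sigma^2}w+\min\Big(\sigma C\sqrt{w\log N},\ \frac{N\sigma^2\log N}w\Big).$$

Splitting the sum at any $v>0$ bounds the low frequency risk by a constant times

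$$\sigma^2\log N+\sigma C\sqrt{v\log N}+\frac{N\sigma^2\log N}v. \tag{C.23}$$

For $v=(N^2\log N/\eta)^{1/3}\le N$, the last two terms dominate the first, and both equal

$$R_0=C^2\big(N\log^2N/\eta^2\big)^{1/3}. \tag{C.24}$$

If $p>1$, then $N\le\eta$ gives

$$R_0\le C^2(\log^2\eta/\eta)^{1/3}\lesssim C^2\eta^{-1/(2p+1)}\lesssim C^2/W.$$

If $p=1$, the inequality $R_0\lesssim C^2/W$ amounts to $N\log^2N\lesssim\eta\Lambda$. This is clear when $\eta>N^2$. It also holds when $N\log N\le\eta\le N^2$, because then $\Lambda\ge\log N$.

In the remaining case we again have $\Lambda\ge\log N$, so $\sigma^2\log N\lesssim C^2/W^3$. The scales $w\ge W$ are now unthresholded, and contribute only their total variance $O(N\sigma^2/W)$. Thus (C.23) is replaced by

$$\sigma^2\log N+\sigma C\sqrt{W\log N}+\frac{N\sigma^2}W\lesssim\frac{C^2}W,$$

where the last term is bounded using $N\sigma^2\le C^2$. ∎

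## D. Proof of (3.17)

Let $p=1$ and $N\le\eta<N\log N$. The number $v=(N^2\log N/\eta)^{1/3}$ lies in $[N^{1/3},N]$, so there is a scale $w\sim v$. Take

$$\theta=a\sum_m\psi_{w,m}\qquad\text{with }a=\kappa\sigma\sqrt{\log N}.$$

By (B.19) and (B.20), $\|\psi_{w,m}\|_{tv}\lesssim w^{-1/2}$, so $\|\theta\|_{tv}\lesssim aNw^{-3/2}\sim\kappa C$. Also $\sigma_w\gtrsim\sigma$, since $UU^{-1}\psi_{w,m}=\psi_{w,m}$ and $U$ has norm $O(1)$. For a small constant $\kappa$, we thus have $\theta\in\Theta_{tv}$ and $a\le T_w$.

With probability $1/2$, the noise in a given coefficient at scale $w$ is negative. The thresholded value is then at most 0, and the error is at least $a$. Hence $r_t(\Theta_{tv})\ge a^2N/(2w)\sim R_0$. Since $\Lambda\sim\log N$ in this range, dividing (C.24) by the non-linear rate in (3.15) gives (3.17). ∎

## E. Proof of Theorem 2

Define $\Lambda$, $V$ and $W$ as in Section 3.2, with $2p+1$ replaced by $2P$. Then (C.22) holds with the same replacement, and the rates to be proved are $NC^2/V$ and $NC^2/W$.

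*Block estimates.* A wavelet, mirror wavelet or scaling vector $f$ with index $w$ is a unit vector with $O(w)$ non-zero entries, so $\|f\|_1\lesssim\sqrt w$. For $\theta\in\Theta_{dv}$, the signal $n_1\mapsto\sum_{n_2}\theta[n_1,n_2]f[n_2]$ thus has total variation $O(C\sqrt w)$. The same holds with the variables exchanged.

On a mirror block, we apply (3.10) to such signals in the direction of the larger $w_i$, and sum over the positions in the other direction. On a low frequency block, we apply it in the direction of a factor $\psi_{w,m}$. For the noise, we use (3.11) and $U^{-1}=U_1^{-1}\otimes U_2^{-1}$, noting that the last step of Appendix B also gives $\|U_i^{-1}\phi_{w,m}\|\lesssim1$ for $w\ge2$.

In the notation of Section 2.1, a low frequency block therefore has $S\lesssim NC$ and $\tau\lesssim\sigma$. A mirror block has $M=N^2/(w_1w_2)$ and

$$S\lesssim\frac{NC}{\sqrt{w_1w_2}},\qquad s\lesssim\frac{C\sqrt{w_1w_2}}{\max(w_1,w_2)},\qquad\tau\lesssim\sigma w_1^{p_1}w_2^{p_2}. \tag{E.25}$$

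The last bound of (3.10), applied to each row and column, shows that the energy of $\theta$ in the null space is at most $2C^2$. This is within both rates.

*Upper bounds.* Let $\alpha=(p_1-\frac12,\,p_2-\frac12)$. For $t\in\{1,2\}$ and $k\in\mathbb R^2$, set

$$\Gamma_t(k)=\max(k_1,\ k_2,\ -t\,\alpha\cdot k).$$

This function is continuous, positively homogeneous, and positive for $k\ne0$. Hence $\Gamma_t(k)\gtrsim|k|$.

Write $w_i=2^{k_i}W$. By (2.6), (E.25) and (C.22), the thresholding risk of a mirror block is

$$\lesssim\frac{NC^2}W\,\sqrt{1+|k|}\;2^{-\Gamma_1(k)}.$$

These bounds sum to $O(NC^2/W)$ over $k\in\mathbb Z^2$. By (2.4), the $O(\log N)$ low frequency blocks and $\chi\otimes\chi$ together contribute at most a constant times

$$NC\sigma\log^{3/2}N\le NC^2\eta^{-1/2}\log^{3/2}\eta\lesssim NC^2\eta^{-1/4}\lesssim NC^2/W,$$

where the last step uses $P\ge2$.

For the linear risk, write $w_i=2^{k_i}V$. Keeping a mirror block costs $M\tau^2$, and discarding it costs at most $Ss$. Choose the option with the smaller bound under (E.25). The risk of the block is then $\lesssim2^{-\Gamma_2(k)}NC^2/V$, which sums to $O(NC^2/V)$. Keeping all the low frequency coefficients adds $O(N^2\sigma^2)$, and $N^2\sigma^2\le N^2\sigma^2V^{2P-2}\sim NC^2/V$.

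*Lower bounds.* We use the random arrangement of mirror wavelets from [12], and switch each one on or off at random. Let $w$ be $V$ or $W$, and set $J=N/w$, $K=\lceil J/2\rceil$ and $a=\kappa C$. Take

$$\theta=a\sum_{i=0}^{K-1}\epsilon_i\,\overline\psi_{w,i}\otimes\overline\psi_{w,\gamma(i)},$$

where $\gamma$ is a uniform random injection into $\{0,\dots,J-1\}$, and the $\epsilon_i$ are uniform on $\{0,1\}$, independent of each other and of $\gamma$. By (B.19) and (3.12), each row and column has total variation $\lesssim a\,w^{-1/2}w^{1/2}=a$. So $\theta\in\Theta_{dv}$ for a small constant $\kappa$.

Fix $i$ and condition on $(\epsilon_j,\gamma(j))_{j\ne i}$. Then $\gamma(i)$ is uniform over $M=J-K+1\ge J/2$ values. Apply Proposition 1 to the $M$ corresponding products, with $\theta_0$ equal to the sum of the terms $j\ne i$. By (3.12), $d_m^2\lesssim\kappa^2\eta\,w^{-2P}$. For small $\kappa$, (C.22) shows that the hypothesis holds for every estimator when $w=W$, and for every linear estimator when $w=V$.

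The conditional mean square error on the coefficients of $\{\overline\psi_{w,i}\otimes\overline\psi_{w,m}\}_m$ is at least half the left side of (2.7), hence at least $a^2/8$. Taking expectations and summing over $i$ bounds the average risk from below by $Ka^2/8\gtrsim NC^2/w$. The maximum risk is at least as large, which proves both lower bounds. ∎
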